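\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{prop}[theorem]{\bf Proposition}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\def\qed{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}

\begin{document}
\title{A Simpler Proof of the Clique Chain Theorem for Distance Preserving Edge Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the problem of adding as many edges as possible to a finite undirected graph without changing the distance between two given nodes. Abbas, Shabbir, Jaleel and Koutsoukos showed that if this distance is finite and greater than one, then every optimal solution is a clique chain whose end cliques are single nodes. Their proof first establishes that every node of an optimal solution lies on a shortest path between the given nodes. We give a proof without this step. We cap the distance from one of the two nodes, and observe that the resulting labels define a feasible clique chain containing the solution. The argument uses optimality once and needs no case analysis. We then apply it to connected networks in which distances from several leaders must be preserved.
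\end{abstract}

\section{Introduction}
Robustness and controllability make competing demands on the topology of a network. Each new edge lowers the Kirchhoff index of a connected graph, and so makes it more robust \cite{ellens}. New edges can also shorten the distances from the leaders (input nodes) to other nodes, and these distances certify a lower bound on strong structural controllability (SSC) \cite{yae}. It is therefore natural to ask how dense a network can become while selected distances stay fixed.

Abbas, Shabbir, Jaleel and Koutsoukos \cite{asjk} posed this question and called its single-pair version the distance preserving edge augmentation (DPEA) problem. Their main theorem \cite[Theorem~3.1]{asjk} states that, for nodes $a,b$ at a finite distance $k>1$, every optimal solution $\calH$ is a chain of $k+1$ cliques, the first and last of which are single nodes. The central step of their proof is the identity
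\begin{equation}
\label{eq:sum}
d_\calH(a,v)+d_\calH(v,b)=k\quad\text{for every node } v,
\end{equation}
which they obtain by inserting an edge at any node where it fails. The later proof for directed graphs \cite[Theorem~4.3]{directed} goes through the same identity.

In this paper, we show that this step can be omitted. Our contributions are as follows.
\begin{itemize}
\item We prove the theorem in full from the definitions, without \eqref{eq:sum} and without analyzing any single-edge insertion. The proof covers disconnected input graphs, and all solutions that are maximal under inclusion.
\item For $1<k<\infty$, the same argument produces a maximal (not necessarily optimal) solution from one breadth-first search, and also proves the directed version.
\item For a connected graph in which the distances from $m$ leaders to a set of at least two nodes are preserved, it shows that every maximal solution is an intersection of $m$ clique chains.
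\end{itemize}

The ingredients of our proof are classical. Filling in the edges within and between consecutive distance layers goes back to Ore's characterization of maximal graphs of a given diameter \cite{ore}, and the same graphs arise in minimizing the Kirchhoff index for a given diameter \cite{ellens}. In that setting every node lies within distance $k$ of $a$ from the outset, which need not hold here. Qiao and Zhan \cite{qz} gave a short counting proof for the largest graphs of a given order and diameter, but their setting has no prescribed subgraph. Ordered partitions with end parts $\{a\}$ and $\{b\}$, and the fact that a short path must skip a part, underlie the jump or path-cut inequalities for hop-constrained paths \cite{dahl,hmp}. Truncating a distance function is also a standard device. We claim none of these ideas as new. Our observation is that one suitable truncation handles remote nodes and isolates $b$ at the same time, so that the layering argument alone proves the theorem.

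Section~\ref{sec:prelim} fixes notation and states the problem. Section~\ref{sec:pair} contains the proof and the resulting construction. Section~\ref{sec:leaders} treats several leaders, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Description}
\label{sec:prelim}
\subsection{Notations}
All graphs are simple, have the same finite node set $\calV$, and are undirected unless stated otherwise. Inclusions and intersections of graphs refer to their edge sets. We write $d_\calG(u,v)$ for the least number of edges on a path from $u$ to $v$ in $\calG$. It is $\infty$ if there is no such path, and we use the convention $\infty+1=\infty$.

\subsection{Problem Description}
Let $\calG=(\calV,\calE)$ and $a,b\in\calV$ be given, with $d_\calG(a,b)=k<\infty$. A graph $\calH$ is \emph{feasible} if $\calG\subseteq\calH$ and $d_\calH(a,b)=k$.

\begin{definition}[Problem (DPEA)]
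Find a feasible graph with the largest number of edges \cite{asjk}.
\end{definition}

Such a graph is an \emph{optimal} solution. A feasible graph is a \emph{maximal} solution if no other feasible graph contains it. Every optimal solution is maximal.

\section{Edge Augmentation for a Pair of Nodes}
\label{sec:pair}
Our approach is to place every feasible graph inside a feasible clique chain. It is convenient to describe a clique chain by labeling each node with the position of its clique.

\subsection{Structure of Optimal Solutions}
\begin{definition}(\emph{Clique chain})
For $f:\calV\to\{0,\ldots,k\}$, let $\calC_f$ be the graph in which distinct nodes $u,v$ are adjacent exactly when $|f(u)-f(v)|\le 1$. The sets $f^{-1}(0),\ldots,f^{-1}(k)$ are its \emph{levels}. If no level is empty, then $\calC_f$ is a \emph{clique chain}, denoted by $\calG_k(n_0,\ldots,n_k)$, where $n_i=|f^{-1}(i)|$.
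\end{definition}

Thus each level is a clique, consecutive levels are completely joined, and there are no other edges, as in \cite{asjk,ellens}.

\begin{theorem}
\label{thm:main}
Let $1<k=d_\calG(a,b)<\infty$. Every maximal solution $\calH$ of the DPEA problem, and hence every optimal one, is a clique chain $\calG_k(1,n_1,\ldots,n_{k-1},1)$ on $\calV$ with end levels $\{a\}$ and $\{b\}$.
\end{theorem}

\emph{Proof:} Put $c(b)=k$ and $c(v)=k-1$ for $v\ne b$, and define
\begin{equation}
\label{eq:f}
f(v)=\min\{d_\calH(a,v),\,c(v)\}\in\{0,\ldots,k\}.
\end{equation}
Only $a$ has label $0$, since $k>1$, and only $b$ has label $k$. Along an edge of $\calH$, traversed in either direction, neither $d_\calH(a,\cdot)$ nor $c$ increases by more than one. The same is then true of their minimum $f$, so $\calH\subseteq\calC_f$.

On any path from $a$ to $b$ in $\calC_f$, the label goes from $0$ to $k$ in steps of at most one. The path therefore meets every level and has at least $k$ edges. Since $\calH$ supplies such a path with exactly $k$ edges, $\calC_f$ is a feasible clique chain. By maximality, $\calH=\calC_f$. \qed

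We now compare this with the proof in \cite{asjk}. A full verification of \eqref{eq:sum} by the method used there requires finding a suitable non-neighbor of each violating node, checking that the new edge gives no shortcut in either direction, and treating nodes outside the component of $a$. The layering argument begins only after that. The proof above consists of the layering argument alone, and never uses distances to $b$ from nodes other than $a$. Identity \eqref{eq:sum} becomes a consequence, because a node in level $i$ of the chain is at distance $i$ from $a$ and $k-i$ from $b$.

The proof also applies to directed graphs. Let $\calC_f$ then consist of all arcs $(u,v)$ with $u\neq v$ and $f(v)\le f(u)+1$. The function \eqref{eq:f} increases by at most one along each arc of $\calH$, so $\calH\subseteq\calC_f$. A directed path from $a$ to $b$ in $\calC_f$ rises by at most one per step, so it again meets every level, and maximality gives $\calH=\calC_f$. This is \cite[Theorem~4.3]{directed} for $1<k<\infty$.

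\subsection{Clique Chain Construction}
Maximality entered only in the last sentence of the proof of Theorem~\ref{thm:main}. The rest therefore applies to every feasible graph, including $\calG$ itself.

\begin{prop}
\label{prop:construct}
Let $1<k=d_\calG(a,b)<\infty$, and define $f$ by \eqref{eq:f} with $\calH=\calG$. Then $\calC_f$ is a maximal solution, and its levels can be computed in $O(|\calV|+|\calE|)$ time.
\end{prop}

\emph{Proof:} As shown above, $\calC_f$ is a feasible clique chain with end levels $\{a\}$ and $\{b\}$. Any missing edge joins levels $i$ and $j$ with $j\ge i+2$. Adding it creates a path from $a$ to $b$ of length $i+1+(k-j)<k$, so $\calC_f$ is maximal. One breadth-first search from $a$ determines $f$. \qed

\subsubsection*{Example}
Let $\calG$ consist of the path $a,v_1,v_2,v_3,b$, a leaf $x$ attached to $a$, and a leaf $y$ attached to $v_3$. Both $y$ and $b$ are at distance $4$ from $a$, and the cap moves $y$ down to level $3$. The levels are
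\[
\{a\},\quad\{v_1,x\},\quad\{v_2\},\quad\{v_3,y\},\quad\{b\}.
\]
They give the maximal solution $\calG_4(1,2,1,2,1)$, which has $10$ edges. Placing $y$ in level $2$ instead gives the feasible chain $\calG_4(1,2,2,1,1)$, which has $11$ edges. Thus the solution in Proposition~\ref{prop:construct} need not be optimal. Like the original theorem, Theorem~\ref{thm:main} gives the form of an optimal solution but not the sizes of its inner levels.

\section{Edge Augmentation for Several Leaders}
\label{sec:leaders}
To retain the lower bound on SSC from \cite{yae}, the method of \cite{asjk} preserves the distances from every leader to every node of a chosen set $\bar\calV$. The argument of Section~\ref{sec:pair} extends to this constraint, with one cap for each leader.

\begin{prop}
\label{prop:leaders}
Let $\calG$ be connected, let $\ell_1,\ldots,\ell_m\in\calV$ with $m\ge1$, and let $\bar\calV\subseteq\calV$ have at least two nodes. Suppose that $\calH\supseteq\calG$ is maximal under inclusion subject to
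\begin{equation}
\label{eq:leaders}
d_\calH(\ell_j,v)=d_\calG(\ell_j,v)\quad(1\le j\le m,\ v\in\bar\calV).
\end{equation}
Then $\calH$ is an intersection of $m$ clique chains on $\calV$.
\end{prop}

\emph{Proof:} Let $k_j=\max_{v\in\bar\calV}d_\calG(\ell_j,v)\ge1$. Let $c_j$ equal $k_j$ on $\bar\calV$ and $k_j-1$ elsewhere, and put
\[
f_j(v)=\min\{d_\calH(\ell_j,v),\,c_j(v)\}\in\{0,\ldots,k_j\}.
\]
As before, $\calH\subseteq\calC_{f_j}$. Moreover, $f_j(\ell_j)=0$ and $f_j(v)=d_\calG(\ell_j,v)$ for $v\in\bar\calV$. A path in $\calH$ from $\ell_j$ to a farthest node of $\bar\calV$ meets every level, so $\calC_{f_j}$ is a clique chain. Now let $\calK=\bigcap_j\calC_{f_j}\supseteq\calH$. Since $f_j$ changes by at most one along each edge of $\calK$, every $v\in\bar\calV$ satisfies
\[
d_\calG(\ell_j,v)=f_j(v)\le d_\calK(\ell_j,v)\le d_\calG(\ell_j,v).
\]
Hence $\calK$ also satisfies \eqref{eq:leaders}, and maximality gives $\calH=\calK$. \qed

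\section{Conclusion}
\label{sec:con}
For two nodes at a finite distance greater than one, capping the distance from one of them places every feasible augmentation inside a feasible clique chain. This proves the theorem of \cite{asjk} without first showing that all nodes lie on shortest paths between the two. The same cap handles directed graphs and, in connected graphs, several leaders. We have not addressed how to find the densest maximal solution, or the approximation guarantee for the randomized algorithm in \cite{asjk}.

\begin{thebibliography}{9}
\bibitem{ellens}
W.~Ellens, F.~M. Spieksma, P.~Van~Mieghem, A.~Jamakovic, and R.~E. Kooij, ``Effective graph resistance,'' \emph{Linear Algebra and its Applications}, vol.~435, no.~10, pp.~2491--2506, 2011.

\bibitem{yae}
A.~Y. Yaz{\i}c{\i}o\u{g}lu, W.~Abbas, and M.~Egerstedt, ``Graph distances and controllability of networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~12, pp.~4125--4130, 2016.

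\bibitem{asjk}
W.~Abbas, M.~Shabbir, H.~Jaleel, and X.~Koutsoukos, ``Improving network robustness through edge augmentation while preserving strong structural controllability,'' arXiv:2003.05490, 2020.

\bibitem{directed}
W.~Abbas, M.~Shabbir, Y.~Yaz{\i}c{\i}o\u{g}lu, and X.~Koutsoukos, ``Edge augmentation with controllability constraints in directed Laplacian networks,'' arXiv:2105.06011, 2021.

\bibitem{ore}
O.~Ore, ``Diameters in graphs,'' \emph{Journal of Combinatorial Theory}, vol.~5, pp.~75--81, 1968.

\bibitem{qz}
P.~Qiao and X.~Zhan, ``The largest graphs with given order and diameter: A simple proof,'' arXiv:1811.05314, 2018.

\bibitem{dahl}
G.~Dahl, ``Notes on polyhedra associated with hop-constrained paths,'' \emph{Operations Research Letters}, vol.~25, pp.~97--100, 1999.

\bibitem{hmp}
D.~Huygens, A.~R. Mahjoub, and P.~Pesneau, ``Two edge-disjoint hop-constrained paths and polyhedra,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~18, pp.~287--312, 2004.
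\end{thebibliography}
\end{document}
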